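# Smoothed Linear Regression from One Attribute per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with limited attribute observation, each training example reveals its label and only a few of its attributes. For linear regression, two attributes per example are known to suffice, whereas one does not suffice in the worst case. We determine what one attribute can achieve in a smoothed model, where an arbitrary distribution with sub-Gaussian coordinates is perturbed by independent sub-Gaussian noise of random magnitude in $[a,2a]$. We prove that noiseless regression is learnable in this model if and only if the perturbation is not Gaussian. For fixed $a$, our algorithm runs in polynomial time and needs neither the law of the attributes nor that of the perturbation. It also tolerates label noise. Its sample complexity in dimension $d$ has exponent $O(1/a^2)$, and we show that this order is optimal.

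## 1 Introduction

Attributes are often more expensive to obtain than labels. A patient may agree to a single medical test, and a destructive assay can be applied to a specimen only once. The resulting data show how each attribute varies with the label, but never how two attributes vary with each other.

This is a serious obstacle for linear regression, where the optimal predictor depends on the covariance matrix of the attributes. Two attributes per example give access to every entry of this matrix and permit efficient learning (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012). With one attribute, there are distributions on which learning fails at every sample size (Cesa-Bianchi et al., 2011; Bullins et al., 2016). These results leave open whether the failure survives a small random perturbation of the distribution.

We answer this question. An adversary chooses a predictor $w$ and the law of a vector $U\in\mathbb R^d$, whose coordinates may be arbitrarily dependent. Examples are then generated as
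$$X=U+\rho\,\xi,\qquad Y=w\cdot X+\eta .$$
Here $\xi$ has i.i.d. coordinates, the magnitude $\rho$ is drawn once from $[a,2a]$, and $\eta$ is label noise. Our contributions are the following.

1. For every non-Gaussian, sub-Gaussian perturbation, we learn $w$ to squared error $\varepsilon$ from $(d/(a\delta))^{O(1/a^2)}\varepsilon^{-2}$ one-attribute examples, with failure probability $\delta$. An unknown level of label noise adds an error proportional to the optimal loss.
2. For Gaussian perturbations, we show that learning remains impossible.
3. For Rademacher perturbations, we show that inverse polynomial accuracy requires $d^{\Omega(1/a^2)}$ examples.

The difficulty is that, in the pair $(X_j,Y)$, the other attributes act as a hidden confounder of arbitrary form. We handle it in two steps. First, the perturbation gives the moment generating functions of all attributes a common complex zero, and residues at this zero equal the coordinates of $w$ up to a known factor. The adversary can plant further common zeros, which yield false candidates. Second, we show that a false candidate either violates an observable moment identity or is longer than $w$.

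Section 2 defines the model. Section 3 proves identifiability, Section 4 gives the algorithm, and Section 5 states the lower bounds. The Appendix contains the proofs and examines the assumptions.

**Limited Attribute Observation.** The observation model is due to Ben-David and Dichterman (1998). Later regression methods exploit data-dependent sampling (Kukliansky and Shamir, 2015) or sparsity (Murata and Suzuki, 2018), and they too read several attributes of one example. Two entries are also the minimum for worst-case subspace learning (Gonen et al., 2016). Halfspaces can be learned from one attribute under certain *known* input distributions (Birkendorf et al., 1998; O'Donnell and Servedio, 2011). We are not aware of an earlier polynomial guarantee from one attribute when the dependence among the attributes is unknown and unrestricted.

**Smoothed Analysis.** Smoothed analysis was introduced by Spielman and Teng (2004). As in Kannan et al. (2018), our labels are linear in the perturbed attributes. As in Kalai et al. (2009), a parameter of the distribution is drawn after the adversary has moved.

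**Identification through Non-Gaussianity.** Non-Gaussianity identifies slopes under measurement error (Reiersøl, 1950) and improves robustness to nuisance estimation (Mackey et al., 2018). If hidden confounding is linear in finitely many independent sources, it narrows a causal effect to a finite list (Hoyer et al., 2008). Our vector $U$ has no such structure. Recognizing a latent error in unpaired marginals by its law is the matching technique of Sturma et al. (2023). We match a single zero of that law, since the law itself cannot be separated from $U$ by independent component analysis. Test functions that annihilate an unknown mixing distribution appear in work on incomplete location families (Mattner, 1993) and in functional differencing (Bonhomme, 2012).

**Notation.** The norm $\|\cdot\|$ of a vector is Euclidean, and $\|\cdot\|_1$ of a signed measure is its total mass. We write $\|V\|_\psi\le K$ if $\mathbb E\exp(V^2/K^2)\le2$. This implies
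$$\mathbb E e^{t|V|}\le 2e^{K^2t^2/4}\qquad(t\ge0).\tag{1}$$
The closed disk of radius $t$ about $0\in\mathbb C$ is $D_t$. We write $N(F,Q)$ for the number of zeros of $F$ in $Q$, counted with multiplicity.

## 2 Setup

**Definition 2.1.** An *instance* consists of a vector $w\in\mathbb R^d$ and the law of a pair $(U,\eta)\in\mathbb R^d\times\mathbb R$ with $\mathbb E[\eta U]=0$. It is *noiseless* if $\eta=0$. A *perturbation law* $\nu$ is a sub-Gaussian law on $\mathbb R$ with mean zero and variance one. Given a magnitude $\rho>0$, an example is
$$X=U+\rho\xi,\qquad Y=w\cdot X+\eta,$$
where $\xi\sim\nu^{\otimes d}$ is independent of $(U,\eta)$.

Since $\mathbb E[\eta X]=0$, the vector $w$ is the least squares predictor. Its loss is $\mathrm{OPT}=\mathbb E\eta^2$. With $b=\mathbb E[XY]$ and $\Sigma_0=\mathbb E[UU^\top]$, we have
$$b=\Sigma_0w+\rho^2w,\qquad \mathbb EY^2-w\cdot b=\mathrm{OPT}.\tag{2}$$

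In the *smoothed model* at level $a\in(0,1/4]$, the instance and $\nu$ are fixed first. Then $\rho$ is drawn uniformly from $[a,2a]$. For each of $n$ independent examples, the learner sees $Y$ and one attribute $X_j$ of its choice. Its observations therefore depend only on the $d$ *pair laws*, that is, the laws of $(X_j,Y)$.

Let $m(z)=\mathbb Ee^{z\xi_1}$ for $z\in\mathbb C$. We use two conditions, with a constant $K\ge1$.

**(C1)** (Non-Gaussian perturbation.) We have $\|\xi_1\|_\psi\le K$, and $m$ has a zero in $D_K$.

**(C2)** (Bounded instance.) We have $\|w\|\le K$, $\|\eta\|_\psi\le K$, and $\|U_j\|_\psi\le K$ for all $j$.

Condition (C2) concerns each attribute separately and does not restrict their dependence. The following classical fact explains the name of (C1).

**Lemma 2.2.** *A perturbation law satisfies (C1) for some $K$ if and only if it is not Gaussian. If $|\xi_1|\le B$ almost surely, one may take $K=4B$.*

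## 3 Identifiability of the Predictor

The $j$th pair law determines the entire functions
$$M_j(z)=\mathbb Ee^{zX_j},\qquad A_j(z)=\mathbb E[Ye^{zX_j}].$$
We relate them to the unobserved functions
$$h(z)=m(\rho z),\qquad f_j(z)=\mathbb Ee^{zU_j},\qquad g_j(z)=\mathbb E\Big[\Big(\eta+\sum_{i\ne j}w_iU_i\Big)e^{zU_j}\Big].$$
Neither $f_j$ nor $g_j$ depends on $\rho$.

**Lemma 3.1.** *We have $M_j=f_jh$ and, as meromorphic functions,*
$$\frac{A_j}{M_j}=w_j\frac{M_j'}{M_j}+\frac{g_j}{f_j}.$$

All confounding is contained in the last term, which has poles only at zeros of $f_j$.

**Definition 3.2.** Let $z$ be a common zero of $M_1,\dots,M_d$. Its *candidate* is the vector $v\in\mathbb R^d$ with
$$v_j=\frac{\operatorname{Re}\operatorname{Res}_z(A_j/M_j)}{N(M_j,\{z\})}.$$

**Theorem 3.3.** *Suppose that (C1) and (C2) hold. For all but countably many $\rho>0$, the predictor $w$ is the unique shortest candidate $v$ satisfying $\mathbb EY^2-v\cdot b=\mathrm{OPT}$.*

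This rule uses only the pair laws and the number $\mathrm{OPT}$, which is zero for noiseless instances.

**Example 3.4.** If $\nu$ is uniform on $\{\pm1\}$, then $h$ vanishes at $z=\mathrm i\pi/(2\rho)$. Provided that $f_j(z)\ne0$, Lemma 3.1 gives
$$w_j=\frac{\mathbb E[Ye^{zX_j}]}{\mathbb E[X_je^{zX_j}]}.$$
Thus $e^{zX_j}$ is an instrumental variable for $X_j$ that is computed from $X_j$ alone.

## 4 Learning from Finite Samples

Individual zeros are unstable under sampling error. We therefore sum residues over the cells of a randomly shifted grid. Set
$$r=\frac Ka,\qquad L=\frac{34K^4}{a^2},\qquad \ell=\frac{\delta}{128KdL^2},\qquad \lambda=\frac{16L}{\delta a^2}.$$

> **Algorithm 1** LearnFromOneAttribute
>
> **Input:** $K,a,\delta$, a sample size $n$, and a guess $\sigma^2\ge0$ for $\mathrm{OPT}$.
>
> 1. *Sampling.* Read each attribute on $\lfloor n/d\rfloor$ examples. Form the empirical means $\widehat M_j,\widehat A_j,\widehat b_j$ and the empirical mean $\widehat s$ of $Y^2$.
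> 2. *Grid.* Tile $\mathbb C$ by squares of side $\ell$ with a uniformly random shift. Call the squares that meet $D_r$ *cells*.
> 3. *Matching.* Retain a cell $Q$ if every $\widehat M_j$ has a zero in $Q$ and none on $\partial Q$. For each retained cell, compute
> $$\widehat v_j(Q)=\frac{1}{N(\widehat M_j,Q)}\operatorname{Re}\Big(\frac1{2\pi\mathrm i}\oint_{\partial Q}\frac{\widehat A_j}{\widehat M_j}\,dz\Big).$$
> 4. *Selection.* Return the vector $\widehat w$ among the $\widehat v(Q)$ that minimizes
> $$\widehat S(v)=\|v\|^2+\lambda\,|\widehat s-\sigma^2-v\cdot\widehat b|.$$
> Return $0$ if no cell is retained.

The next theorem is our main result.

**Theorem 4.1.** *Suppose that (C1) and (C2) hold, and let $\varepsilon,\delta\in(0,1)$. There is a constant $C$, depending only on $K$, such that if*
$$n\ge\Big(\frac d{a\delta}\Big)^{C/a^2}\frac1{\varepsilon^2},$$
*then, with probability at least $1-\delta$ over the magnitude, the sample and the grid,*
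$$\|\widehat w-w\|^2\le\varepsilon+\frac{C}{\delta a^4}\,|\mathrm{OPT}-\sigma^2|.$$
*The algorithm can be implemented with $\operatorname{poly}(n)$ arithmetic operations and evaluations of the exponential function.*

**Remark 4.2.** Let $\Sigma=\mathbb E[XX^\top]$. The excess loss of $\widehat w$ is at most $\|\Sigma\|_{\mathrm{op}}\|\widehat w-w\|^2$, and $\|\Sigma\|_{\mathrm{op}}=O(K^2d)$. So if $\mathrm{OPT}$ is known, loss $\mathrm{OPT}+\varepsilon$ is reached with a sample bound of the same form. If it is unknown, the choice $\sigma^2=0$ gives loss at most $\big(1+C\|\Sigma\|_{\mathrm{op}}/(\delta a^4)\big)\mathrm{OPT}+\varepsilon$.

**Remark 4.3.** A learner who knows $\nu$ and $\rho$ can replace Step 4 by choosing a cell that contains a zero of $h$. The proof then gives $\|\widehat w-w\|^2\le\varepsilon$ for every value of $\mathrm{OPT}$, with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$ in the sample bound.

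## 5 Lower Bounds

Both results in this section concern noiseless instances that satisfy (C2) with an absolute constant $K$. The learner knows $\nu$ and $\rho$ and has unlimited computation. It may choose each attribute adaptively, after seeing the current label.

**Theorem 5.1.** *Let $\nu$ be Gaussian and $d=3$. For every $a$, every sample size and every learner, there is an instance on which $\|\widehat w-w\|^2\ge1/2$ with probability at least $1/8$.*

Together with Lemma 2.2 and Theorem 4.1, this shows that the Gaussian is the only perturbation law for which noiseless learning fails.

**Theorem 5.2.** *Let $\nu$ be uniform on $\{\pm1\}$. For every $a\in(0,1/4]$ and all sufficiently large $d$, a learner that achieves $\|\widehat w-w\|^2<d^{-3}$ with probability at least $1/2$ on every instance needs more than $d^{1/(4a^2)}$ examples.*

At this accuracy, the sample complexity is therefore $d^{\Theta(1/a^2)}$.

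## 6 Discussion

The need for two attributes in linear regression disappears under every bounded perturbation of random magnitude, yet it persists under Gaussian perturbation. Appendix B shows that neither the randomness of the magnitude nor an error term of order $\mathrm{OPT}$ can be removed from Theorem 4.1. Our results assume sub-Gaussian tails and label noise that is independent of the perturbation. We leave heavier tails and nonlinear predictors open.

## References

- Ben-David, S. and Dichterman, E. (1998). Learning with restricted focus of attention. *J. Comput. Syst. Sci.*
- Birkendorf, A., Dichterman, E., Jackson, J., Klasner, N., and Simon, H. U. (1998). On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*.
- Bonhomme, S. (2012). Functional differencing. *Econometrica*.
- Bullins, B., Hazan, E., and Koren, T. (2016). The limits of learning with missing data. *NeurIPS*.
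- Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2011). Efficient learning with partially observed attributes. *JMLR*.
- Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*
- Gonen, A., Rosenbaum, D., Eldar, Y. C., and Shalev-Shwartz, S. (2016). Subspace learning with partial information. *JMLR*.
- Hazan, E. and Koren, T. (2012). Linear regression with limited observation. *ICML*.
- Hoyer, P., Shimizu, S., Kerminen, A., and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.*
- Kalai, A., Samorodnitsky, A., and Teng, S.-H. (2009). Learning and smoothed analysis. *FOCS*.
- Kannan, S., Morgenstern, J., Roth, A., Waggoner, B., and Wu, Z. S. (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
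- Kukliansky, D. and Shamir, O. (2015). Attribute efficient linear regression with data-dependent sampling. arXiv:1410.6382.
- Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.
- Mattner, L. (1993). Some incomplete but boundedly complete location families. *Ann. Statist.*
- Murata, T. and Suzuki, T. (2018). Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. *NeurIPS*.
- O'Donnell, R. and Servedio, R. (2011). The Chow parameters problem. *SIAM J. Comput.*
- Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*.
- Spielman, D. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM*.
- Sturma, N., Squires, C., Drton, M., and Uhler, C. (2023). Unpaired multi-domain causal representation learning. *NeurIPS*.

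## A Proofs

**Proof of Lemma 2.2.** By (1), $m$ is entire of order at most two. If it has no zero, Hadamard's factorization theorem makes it the exponential of a quadratic, so $\nu$ is Gaussian. Conversely, $e^{z^2/2}$ has no zero.

Now let $|\xi_1|\le B$, so that $\|\xi_1\|_\psi\le4B$. If $m$ has no zero in $D_{4B}$, it has none in $D_t$ for some $t>4B$. On this disk, $\log m(z)=z^2/2+\cdots$ has real part at most $Bt$. Carathéodory's coefficient inequality gives $1/2\le2Bt/t^2$, a contradiction. ∎

**Proof of Lemma 3.1.** Independence gives $M_j=f_jh$. Write
$$Y=w_jX_j+\Big(\eta+\sum_{i\ne j}w_iU_i\Big)+\rho\sum_{i\ne j}w_i\xi_i .$$
The last sum is centered and independent of $X_j$. Multiplying by $e^{zX_j}$ and taking expectations gives $A_j=w_jM_j'+g_jh$. Divide by $M_j$. ∎

**Proof of Theorem 3.3.** The functions $m$ and $f_j$ have countably many zeros, none at the origin. After excluding countably many $\rho$, we may thus assume that $h$ shares no zero with any $f_j$.

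Each zero of $h$ is a common zero of the $M_j$, and by Lemma 3.1 its candidate is $w$. Such a zero exists by (C1), and $w$ satisfies the moment identity by (2).

Any other common zero $z$ is a zero of every $f_j$. Its candidate is $w+u$, where
$$u_j=\operatorname{Re}\operatorname{Res}_z(g_j/f_j)\,/\,N(f_j,\{z\}).$$
These vectors $u$ lie in a countable set that does not depend on $\rho$. By (2), $w+u$ satisfies the moment identity exactly when $u\cdot\Sigma_0w+\rho^2u\cdot w=0$. If $u\cdot w\ne0$, this holds for at most one $\rho>0$, which we exclude. If $u\cdot w=0$, then $\|w+u\|^2=\|w\|^2+\|u\|^2$. ∎

For Theorem 4.1 we need a standard minimum modulus estimate.

**Lemma A.1.** *Let $F$ be entire, with $F(0)=1$ and $|F|\le e^L$ on $D_{8r}$. Then $F$ has at most $2L$ zeros in $D_{4r}$. If $0<\beta\le1$ and $z\in D_{2r}$ has distance at least $\beta r$ from these zeros, then $|F(z)|\ge(\beta/11)^{2L}$.*

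**Proof.** Jensen's formula bounds the number of zeros by $L/\log2$. Let $P(z)=\prod_i(1-z/z_i)$, with the product over these zeros. Since $|P|\ge1$ on $\partial D_{8r}$, we have $|F/P|\le e^L$ on $D_{8r}$.

The function $L-\log|F/P|$ is nonnegative and harmonic on $D_{4r}$, and it equals $L$ at the origin. Harnack's inequality bounds it by $3L$ on $D_{2r}$. Hence $|F(z)|\ge e^{-2L}|P(z)|\ge e^{-2L}(\beta/4)^{2L}$. ∎

**Proof of Theorem 4.1.** We write $\Gamma$ for quantities bounded by $(d/(a\delta))^{C/a^2}$, where $C$ depends only on $K$ and may change between occurrences. By (1), Lemma A.1 applies to $f_j$, to $M_j$ and to $z\mapsto m(az)$. All cells lie in $D_{3r/2}$. We define four events, each failing with probability at most $\delta/4$.

*Event 1: no cell contains both a zero of $h$ and a zero of some $f_j$.* A zero of $h$ in $D_{2r}$ has the form $z'/\rho$, where $z'$ is one of at most $2L$ zeros of $m$ in $D_{4K}$. Moreover $|z'|>1/(2K)$, because for $|z|\le1/(2K)$, Jensen's inequality and (1) give
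$$|m(z)-1|\le(2e^{1/4})^{1/2}-1<1.$$
For fixed $z''$, the condition $|z'/\rho-z''|\le2\ell$ therefore confines $1/\rho$ to an interval of length $8K\ell$. The density of $1/\rho$ is at most $4a\le1$. The $f_j$ have at most $2Ld$ zeros in $D_{2r}$ altogether, so the failure probability is at most $2L\cdot2Ld\cdot8K\ell=\delta/4$.

*Event 2: the $M_j$ are not small on the grid.* Condition on $\rho$ and put $\beta=\delta\ell/(32Ldr)$. A fixed point lies within $\beta r$ of a grid line with probability at most $4\beta r/\ell$. The $M_j$ have at most $2Ld$ zeros in $D_{4r}$. By Lemma A.1, except with probability $\delta/4$,
$$|M_j|\ge\gamma:=(\beta/11)^{2L}$$
on all cell boundaries and for all $j$. Note that $1/\gamma\le\Gamma$.

*Event 3: false candidates are penalized.* Condition on the grid, which almost surely avoids the zeros of the $f_j$. Call a cell *false* if it contains a zero of every $f_j$. Each false cell contains a zero of $f_1$, so there are at most $2L$ of them. For a false cell define
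$$u_j(Q)=\frac1{N(f_j,Q)}\operatorname{Re}\Big(\frac1{2\pi\mathrm i}\oint_{\partial Q}\frac{g_j}{f_j}\,dz\Big).$$
This vector does not depend on $\rho$. The event is that every such $u=u(Q)$ satisfies
$$\lambda|u\cdot b|\ge2|u\cdot w|.\tag{3}$$
By (2), a violation confines $\rho^2$ to an interval of length $4/\lambda$. The density of $\rho^2$ is at most $1/(2a^2)$, so the failure probability is at most $4L/(\lambda a^2)=\delta/4$.

*Event 4: the empirical means are accurate.* We require that all $\widehat b_j$ and $\widehat s$ have error at most $\tau$, and that all $\widehat M_j,\widehat A_j$ have error at most $\tau$ uniformly on $D_{2r}$.

By (C2), $\mathbb EY^4\le Cd^2$. By (1) and Cauchy–Schwarz, the variables $X_jY$, $Y^2$, $e^{zX_j}$ and $Ye^{zX_j}$ have second moments at most $\Gamma$ for $z\in D_{4r}$. For entire $F$, Cauchy's formula bounds $\sup_{D_{2r}}|F|^2$ by four times the average of $|F|^2$ over $\partial D_{4r}$. Markov's inequality and a union bound now give failure probability at most $\Gamma/(n\tau^2)$. Hence $n\ge\Gamma/\tau^2$ suffices.

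Assume that all four events hold and that $\tau\le\gamma/2$. By Rouché's theorem, $N(\widehat M_j,Q)=N(M_j,Q)$ for every cell. For a retained cell, define $v(Q)$ as in Step 3 with the population functions. Define $S$ likewise from $\widehat S$. On cell boundaries,
$$\Big|\frac{A_j}{M_j}\Big|\le\Gamma,\qquad\Big|\frac{\widehat A_j}{\widehat M_j}-\frac{A_j}{M_j}\Big|\le\frac{2\tau}\gamma+\frac{2|A_j|\tau}{\gamma^2}\le\Gamma\tau .$$
Since also $\lambda,\|b\|\le\Gamma$, it follows that
$$\|\widehat v(Q)-v(Q)\|\le\Gamma\tau,\qquad|\widehat S(\widehat v(Q))-S(v(Q))|\le\Gamma\tau.\tag{4}$$

By (C1), some cell contains a zero of $h$. Every such cell is retained and has $v(Q)=w$, by Event 1 and Lemma 3.1. Every other retained cell is false and has $v(Q)=w+u(Q)$.

Let $\Delta=|\mathrm{OPT}-\sigma^2|$. By (2), $S(w)=\|w\|^2+\lambda\Delta$. For a false cell, (3) gives
$$S(w+u)\ge\|w\|^2+\|u\|^2-2|u\cdot w|+\lambda|u\cdot b|-\lambda\Delta\ge S(w)+\|u\|^2-2\lambda\Delta .$$
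By (4), the selected cell satisfies $S(v(Q))\le S(w)+\Gamma\tau$. Hence $\|v(Q)-w\|^2\le2\lambda\Delta+\Gamma\tau$, and
$$\|\widehat w-w\|^2\le4\lambda\Delta+\Gamma\tau .$$
Taking $\tau=\varepsilon/\Gamma$ proves the error bound.

There are at most $\Gamma$ cells. By Cauchy's estimates, $\widehat A_j/\widehat M_j$ and $\widehat M_j'/\widehat M_j$ have derivatives bounded by $\Gamma$ on their boundaries. Riemann sums with $\Gamma/\tau$ nodes therefore compute both contour integrals to within $\tau$. Rounding gives the zero counts exactly, and (4) is preserved. This proves the bound on the running time. ∎

**Proof of Theorem 5.1.** Draw $u$ uniformly from the unit circle and, independently, $c$ uniformly from the unit disk in $\mathbb R^2$. Let $(U_1,U_2,Z)$ be centered Gaussian with unit variances, $\mathbb EU_1U_2=0$ and $\mathbb EU_jZ=c_j$. Set $U_3=Z-u_1U_1-u_2U_2$ and $w=(u_1,u_2,1)$.

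The pair laws are centered Gaussian. With $b'=c+\rho^2u$, their parameters are $\mathbb EY^2=1+2\rho^2$ and
$$\mathbb EX_j^2=1+\rho^2,\qquad\mathbb EX_jY=b'_j\qquad(j=1,2),$$
$$\mathbb EX_3^2=2-2u\cdot c+\rho^2,\qquad\mathbb EX_3Y=1-u\cdot c+\rho^2 .$$
Since $u\cdot c=u\cdot b'-\rho^2$, they depend only on $(\rho,b',u\cdot b')$.

Fix $\rho\le1/2$. The event $\|b'\|\le3/4$ has probability $9/16$, and on it $u$ is uniform given $b'$. Given also $u\cdot b'$, the vector $u$ is equally likely to be either of two mirror images. With probability $1/2$, these are at least $\sqrt2$ apart. Any estimate therefore has squared error at least $1/2$ with probability at least $9/64$. Averaging over the random instance yields a fixed instance as claimed. ∎

**Proof of Theorem 5.2.** We construct a random instance, independently of $\rho$, on which every learner with $n\le d^{1/(4a^2)}$ succeeds with probability $o(1)$ as $d\to\infty$. Put
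$$k=\lceil a^{-2}\rceil\ge16,\quad q=\lfloor d^{4/5}\rfloor,\quad p=\lfloor d^{1/5}\rfloor-1,\quad R=\sqrt{qk},\quad\tau=d^{-k/3}.$$

*Step 1: a random law on the plane.* Consider real power series in $T$ and $t=(t_1,t_2)$ whose monomials $T^it^\alpha$ satisfy $i\le|\alpha|$ and have $i+|\alpha|$ even. Call $|\alpha|$ the degree, and write $[F]$ for the truncation of $F$ to degree at most $k$. The norm
$$\|F\|_R=\sum_{i,\alpha}|F_{i\alpha}|R^{|\alpha|}$$
is submultiplicative.

Let $J\le(k+1)^3$ be the number of monomials with degree between $1$ and $k$. Let $\Theta$ be a random combination of them, with independent coefficients uniform on $[-1,1]\cdot R^{-|\alpha|}/(10J)$. Then $F=[\exp\Theta]$ satisfies $\|F-1\|_R\le1/8$.

Take independent uniform signs $\zeta_1,\zeta_2,\dots$ and $G\sim\mathcal N(0,I_2)$. With $\mathrm{He}_\alpha$ denoting the monic Hermite polynomials, define for $\bar\rho\in[a,2a]$
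$$W_F=\sum_{i,\alpha}F_{i\alpha}\,\zeta_1\cdots\zeta_i\,\mathrm{He}_\alpha(G),\qquad V=\Big(\bar\rho\sum_{i\le k}\zeta_i,\,0\Big)+G .$$
The signed measure $\mu_F(\cdot)=\mathbb E[W_F\mathbf 1\{V\in\cdot\}]$ has Laplace transform
$$\cosh^k(\bar\rho t_1)\,e^{\|t\|^2/2}\,F(\tanh(\bar\rho t_1),t).\tag{5}$$

For $l\le k$, the identity $\mathrm{He}_l(x)=\mathbb E(x+\mathrm iG_1)^l$ gives $|\mathrm{He}_l(x)|\le(|x|+\sqrt k)^l$. Hence $|W_F-1|\le1/8$ on the event $\|G\|_\infty\le R/2$. Restricting the weight $W_F$ to this event and normalizing defines a probability law $Q_F$.

Since $\|\mathrm{He}_\alpha(G)\|_{L^2}=\sqrt{\alpha!}$, we have $\|W_F\|_{L^2}\le9/8$. Cauchy–Schwarz then gives
$$\|Q_F-\mu_F\|_1\le5e^{-R^2/16}.\tag{6}$$
The parity condition makes $Q_F$ symmetric. It is at most twice the law of $V$, and $k\bar\rho^2\le5$. Its coordinates are thus centered and sub-Gaussian with an absolute constant.

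*Step 2: the instance.* Among the first $d-2$ attributes, form $q$ blocks of size $p$. Assign the value $\bar\rho=a(1+i/q)$ to block $i$. For each attribute $j$ in a block, independently draw $\Theta_j$ and a uniform sign $s_j$, and put $F_j=[\exp\Theta_j]$ and $w_j=s_jd^{-3/2}$.

Given these parameters, let $(U_j,Z_j)\sim Q_{F_j}$ independently. With independent standard normal variables $G',G''$, set
$$U_{d-1}=G',\qquad U_d=G''+\sum_j\big(d^{-1/2}Z_j-w_jU_j\big),\qquad w_{d-1}=w_d=1,$$
where the sum runs over the attributes in blocks. All remaining $U_j$ and $w_j$ are zero, and $\eta=0$. The standard bound for sums of independent centered sub-Gaussian variables gives (C2) with an absolute constant. The label is
$$Y=d^{-1/2}\sum_j\big(Z_j+\rho s_j\xi_j/d\big)+G'+G''+\rho\xi_{d-1}+\rho\xi_d .$$
Let $P_j$ be the law of $(X_j,\,Z_j+\rho s_j\xi_j/d)$. Given $\rho$, every pair law except the last is the image of $\bigotimes_jP_j$ under a fixed Markov kernel.

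*Step 3: one block hides its signs.* Condition on $\rho$, and choose a block with $|\rho-\bar\rho|\le a/q$. Condition also on all parameters outside this block. From now on, $j$ ranges over the block, and $s=(s_j)\in\{\pm1\}^p$. Put
$$u_j=(\rho-\bar\rho,\ \rho s_j/d),\qquad E_j=\cosh(u_j\cdot t)+T\sinh(u_j\cdot t),\qquad\Lambda_j=\Theta_j+[\log E_j].$$
We have $R\|u_j\|_1\le4/\sqrt q$, so $\|\log E_j\|_R=O(q^{-1/2})$. Translating $\Theta_j$ by $[\log E_j]$ changes its law by at most $5J\|\log E_j\|_R$ in total variation. Consequently,
$$d_{\mathrm{TV}}\big((s,\Lambda),(s,\Theta)\big)=O(pJq^{-1/2})=o(1).\tag{7}$$

The law $P_j$ is the convolution of $Q_{F_j}$ with the law of $\xi_j\big((\bar\rho,0)+u_j\big)$. Replace $Q_{F_j}$ by $\mu_{F_j}$ in this convolution. By the addition formula for $\cosh$, the result has transform (5) with exponent $k+1$ and series $F_jE_j$. This series has no power of $T$ above $k+1$, so the measure is represented by the weight $W_{F_jE_j}$ with $k+1$ signs.

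To check convergence of this weight and bound its tail, let $\phi_i$ be the sum of the absolute coefficients of $F_j$ in degree $i$. We use $\alpha!\le|\alpha|!$, the bound $\|u_j\|_1\le1/R$, and $l!\le2^l\,i!\,(l-i)!$. The terms of degree above $k$ then have total $L^2$ norm at most
$$\sum_{l>k}\sqrt{l!}\sum_{i\le k}\phi_i\frac{R^{-(l-i)}}{(l-i)!}\le\|F_j\|_R\sum_{l>k}\Big(\frac{2k}{R^2}\Big)^{l/2}\le3\Big(\frac2q\Big)^{(k+1)/2}.\tag{8}$$
The remaining terms form $[F_jE_j]=[\exp\Lambda_j]$, which depends only on $\Lambda_j$.

Now take two parameter values with the same $\Lambda$. By (6) and (8), each of their first $d-1$ pair laws differs in $\|\cdot\|_1$ by at most
$$2p\Big(3(2/q)^{(k+1)/2}+5e^{-qk/16}\Big),$$
which is at most $\tau$ for large $d$.

*Step 4: the last pair carries few bits.* We have $(X_d,Y-X_d)=(G'',G')+V'$, where $V'$ is independent of $(G'',G')$ and sub-Gaussian with an absolute constant. Laws of this form can be partitioned into $\exp(O(\log^3(1/\tau)))$ classes of $\|\cdot\|_1$-diameter at most $\tau$. This is a standard type of entropy bound (see Ghosal and van der Vaart, 2001), and we include the argument.

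Condition $V'$ on a ball of radius $\varrho=C\sqrt{\log(1/\tau)}$, at a cost of $\tau/4$. The density relative to $\mathcal N(0,I_2)$ is then $\sum_\alpha c_\alpha\mathrm{He}_\alpha/\sqrt{\alpha!}$, where $c_\alpha=\mathbb E[(V')^\alpha]/\sqrt{\alpha!}$. The distance between two such laws is at most the $\ell^2$ distance between their coefficients. Moreover,
$$\sum_{|\alpha|=l}c_\alpha^2\le\varrho^{2l}/l!.$$
The coefficients of degree above a large multiple of $\varrho^2$ thus have norm at most $\tau/8$. The other $O(\varrho^4)$ coefficients lie in a ball of radius $e^{\varrho^2/2}$. This ball splits into $\exp(O(\varrho^6))$ sets of diameter $\tau/4$, which proves the claim. Let $I$ denote the class of the last pair law.

*Step 5: conclusion.* For each attained value of $(\Lambda,I)$, choose as representative the parameter value with the lexicographically first $s$. All pair laws of the true instance are within $\tau$ of those of its representative. One query, even if it depends on the label, then has laws within $d\tau$ on the two instances. The learner's outputs differ in total variation by at most $nd\tau\le d^{1-k/12}=o(1)$.

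An estimate with $\|\widehat w-w\|^2<d^{-3}$ has sign vector $s$ on the block. Let $\pi(\cdot\mid\Lambda,I)$ be the law of the learner's sign vector on the representative, and set it to zero at unattained values. The success probability is at most
$$\mathbb E\min\Big\{1,\sum_{I'}\pi(s\mid\Lambda,I')\Big\}+o(1).$$
By (7), we may replace $\Lambda$ by $\Theta$ at a cost of $o(1)$. Since $\Theta$ is independent of $s$, the expectation is then at most
$$2^{-p}\exp\big(O(k^3\log^3d)\big)=o(1).$$
All bounds are uniform in the quantities on which we conditioned. Averaging gives a fixed instance with success probability below $1/2$. ∎

## B Discussion of the Assumptions

**Random Magnitude.** An adversary who knows $\rho$ can imitate the perturbation.

**Proposition B.1.** *For every $\nu$ and every fixed $\rho$, there are two noiseless instances with the same pair laws and with predictors $(1,0,1)$ and $(0,1,1)$.*

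**Proof.** Let $\zeta_1,\zeta_2\sim\nu$ be independent, and take $U=\rho(\zeta_1,\zeta_2,\zeta_2-\zeta_1)$ and $w=(1,0,1)$. Then
$$X_1=\rho(\xi_1+\zeta_1),\qquad X_2=\rho(\xi_2+\zeta_2),\qquad Y=\rho(\xi_1+\zeta_2+\xi_3).$$
Each of $X_1,X_2$ shares exactly one summand with $Y$, so the first two pair laws coincide. Exchanging the first two attributes gives the second instance. ∎

**Unknown Noise Level.** If neither $\rho$ nor $\mathrm{OPT}$ is known, an error of order $\mathrm{OPT}$ is unavoidable.

**Proposition B.2.** *Let $0<\beta\le1/8$. For every $\nu$, every sample size and every learner that is given neither $\rho$ nor $\mathrm{OPT}$, there is an instance with $d=3$ and $\mathrm{OPT}\le4\beta^2$ on which $\|\widehat w-w\|^2\ge2\beta^2$ with probability at least $1/2$.*

**Proof.** Draw a uniform sign $s$ and an independent copy $\kappa$ of $\rho$. Let $\zeta\sim\nu^{\otimes3}$. Let $(G_0,G_1,G_2,G_3)$ be an independent centered Gaussian vector in which $G_1,G_2,G_3$ have unit variance and, for $j=1,2$,
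$$\mathbb EG_1G_2=-2\kappa^2,\qquad\mathbb EG_jG_3=-s\beta,\qquad\mathbb EG_0G_j=2s\beta\kappa^2,$$
$$\mathbb EG_0G_3=0,\qquad\mathbb EG_0^2=\beta^2(3-4\kappa^2).$$
Such a vector exists by the Schur complement criterion. Indeed, the covariance of $G=(G_1,G_2,G_3)$ is at least $I/4$, its covariance with $G_0$ has squared norm at most $\beta^2/2$, and $\mathbb EG_0^2\ge2\beta^2$.

Set
$$w=(s\beta,s\beta,1),\qquad U=\kappa\zeta+G,\qquad\eta=G_0-2s\beta\kappa(\zeta_1+\zeta_2).$$
Then $\mathbb E[\eta U]=0$ and $\mathrm{OPT}=\beta^2(3+4\kappa^2)\le4\beta^2$. With $G_Y=w\cdot G+G_0$, we have $X_j=\rho\xi_j+\kappa\zeta_j+G_j$ and
$$Y=s\beta\rho(\xi_1+\xi_2)-s\beta\kappa(\zeta_1+\zeta_2)+\rho\xi_3+\kappa\zeta_3+G_Y .$$
Direct calculation gives $\mathbb E[GG_Y]=(0,0,1-2\beta^2)$ and $\mathbb EG_Y^2=1+\beta^2$. The pair laws are therefore invariant under $(s,\rho,\kappa)\mapsto(-s,\kappa,\rho)$, so the observations are independent of $s$. The two possible predictors are $\sqrt8\,\beta$ apart, and the claim follows by averaging. ∎
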